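# First In, Last Out: Rotation Symmetry Can Keep SGD from Forgetting Its Earliest Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy attacks on a training example weaken as training continues, which suggests that the earliest examples are the safest. We prove that this ordering can be reversed when the weights are released and the adversary knows the starting checkpoint. The cause is the rotation symmetry of attention heads and factorized layers.

Our first result concerns small-step SGD on fresh samples, for an analytic loss whose minimum is nondegenerate apart from these rotations. With initial learning rate $\eta$ and decay exponent in $[1/2,1)$, a generic early example can be detected with advantage $\Omega(\sqrt\eta)$ at every later time, from almost every start in the basin. If the gradient noise has a smooth density, this order is optimal, and the advantage on late examples vanishes up to an error exponentially small in $1/\eta$.

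Our second result concerns a $d\times d$ factorization trained on isotropic data with bounded independent coordinates, from a well-conditioned checkpoint with spread-out singular values. At suitable learning rates, each of the first $\Theta(d^2)$ examples is detected with 99% accuracy, or an early example repeated $O(1)$ times is reconstructed, after any amount of further training. For continuous data, the learned function eventually reveals almost nothing about these examples.

## 1 Introduction

A model trained on a very large dataset may see an example once and then take many steps without it. Jagielski et al. [1] measured what happens to such examples in image, speech and language models, and found that membership inference and canary extraction become less effective over time. They proved that sampling noise causes this forgetting in Gaussian mean estimation. They also built a two-stage $k$-means problem in which one outlier permanently selects a local optimum. They proposed concentrating defenses on the last examples, expected their trends to survive stronger attacks, and asked whether non-convexity could yield attacks on realistic tasks.

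We study these questions for the best possible attack. The non-convexity we use is built into common architectures: if a model depends on two matrices only through $UV^\top$, rotating both leaves it unchanged. No gradient points along such a rotation, so the rotation might seem to carry no information. However, a sequence of gradient steps produces a net rotation that depends on the path taken. An example bends the path, and the loss exerts no force that would undo the resulting rotation.

We prove two results for an adversary who knows the starting weights, as when a public checkpoint is fine-tuned.

Theorem 1 bounds the optimal advantage at every position in the training stream, for general analytic models with this symmetry, a minimum that is otherwise nondegenerate, and smooth gradient noise. The bound has a peak at each end, and the heights of both peaks are tight for generic examples and starting points. The peak at the last examples shrinks with the learning rate. For decay exponents in $[1/2,1)$, the peak at the first examples never shrinks, so it eventually dominates. Attacks that use only losses or logits cannot see it.

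Theorem 2 shows how large the effect becomes in high dimension. For factorized estimation of an isotropic covariance, polar decompositions of the initial and final weights suffice for membership inference, canary extraction and reconstruction. The guarantees do not depend on the length of training.

## 2 Background and Related Work

### 2.1 Privacy from Continued Training

Feldman et al. [2] proved that later steps of noisy convex SGD protect earlier examples, and Altschuler and Talwar [3] extended this approach to many epochs. Our upper bounds borrow their idea of spreading a shift over many steps. Annamalai [4] designed a non-convex loss for which hiding intermediate iterates gives no amplification. Hyland and Tople [5] studied the privacy of SGD's own randomness empirically. Unlike the constructions in [1, 4], our lower bounds need neither a change of data distribution nor a loss designed to leak.

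### 2.2 Attacks on Weights and on Predictions

Membership inference asks whether a given example was used. Canary extraction [6] asks for the inserted example to be ranked first among many candidates. Sablayrolles et al. [7] showed that the loss suffices for membership inference under a Gibbs model of training, while Suri et al. [8] argued that weights reveal more under SGD. Michel et al. [9] attack a sequence of released models. Our adversary sees only the first and last models, with arbitrarily many steps between them.

### 2.3 Related Work on Symmetry and Memory

The closest work on the dynamics is by Pashakhanloo and Koulakov [10]. Using a diffusion approximation, they found that a trained two-layer linear network diffuses along its rotations at a rate cubic in the learning rate. Lemma 1(iii) is a rigorous bound in the same spirit. Kunin et al. [11] relate symmetries to constraints on gradients. Ger and Barak [12] study how quantities invisible to the loss depend on training history, and Das et al. [13] measure memory of the initialization scale. Our subject is the information retained about a single example.

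We follow SGD through the limit map of gradient flow, as in [14, 15]. That motion orthogonal to rotations can produce a rotation is the classical geometric phase [16]. Lemma 4 is a finite-dimensional form of Malliavin's integration by parts [17].

## 3 Forgetting Against Every Attack

### 3.1 Defining the Advantage

Training starts from a known point $\theta_0$ and runs
$$\theta_{t+1}=\theta_t-\eta_t\nabla\ell(\theta_t;z_t),\qquad \eta_t=\eta(1+\eta t)^{-a},\qquad \tau_t=\sum_{i<t}\eta_i ,$$
where $0\le a<1$ and the $z_t\sim\mathcal D$ are independent. A sample may be a minibatch. The case $a=1/2$ is inverse square root decay.

**Definition 3.1.** Fix two targets $z^+,z^-$. Let $\theta_k^\pm$ be the model after $k$ steps when $z_s$ is replaced by $z^\pm$. The *advantage* $\mathrm{Adv}(s,k)$ is the total variation distance between the laws of $\theta_k^+$ and $\theta_k^-$.

The best attack has accuracy $(1+\mathrm{Adv})/2$. An upper bound on the advantage therefore gives forgetting in the sense of [1] for all such attacks at once.

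### 3.2 Models with Rotation Symmetry

Suppose that $\theta$ contains disjoint matrix blocks $U_1,\dots,U_b$, where $U_j$ has $r_j\ge2$ columns. The group $G=\prod_jSO(r_j)$ acts by $U_j\mapsto U_jO_j^\top$ and fixes the other parameters. For an attention head whose scores depend on $W_QW_K^\top$, the block is $W_Q$ stacked on $W_K$. Low-rank adapters have the same form, and weight decay preserves the symmetry.

Write $L=\mathbb E_z\,\ell(\cdot\,;z)$. We use three assumptions.

**(A1)** We have $\ell(g\theta;z)=\ell(\theta;z)$ for $g\in G$. The functions $\ell(\cdot\,;z)$ and $L$ are real analytic. Derivatives of each order are bounded on compact sets, uniformly in $z$.

**(A2)** $L$ has a local minimum $\theta^*$ at which every block has full column rank. The Hessian $H$ is positive definite on the space $N$ normal to the orbit $G\theta^*$ at $\theta^*$.

**(A3)** For $y\in N$ near $0$, the projection of $\nabla\ell(\theta^*+y;z)$ onto $N$ has a density $q(y,\cdot)$, and $q$ is jointly $C^2$.

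Only the upper bounds use (A3), which plays the role of the Gaussian assumption in [1]. All three assumptions hold, for example, for factorized mean estimation, $\ell=\frac14\|UU^\top-z\|_F^2$. Here $U$ is square, and $z$ is a symmetric matrix with a compactly supported $C^2$ density and positive definite mean.

The *basin* $\mathcal B$ is the set of points from which the gradient flow of $L$ converges to $G\theta^*$. We write $\mathrm{Adv}^{\rm inv}$ for the best advantage among $G$-invariant tests. These include all black-box attacks.

## 4 Understanding What Is Forgotten

### 4.1 The First Examples Outlast the Last

Call a horizon $k$ *admissible* if $a\ge1/2$, or if $a<1/2$ and $k\le\eta^{-2}$.

**Theorem 1.** *Assume (A1) and (A2). There is a proper subspace $N_0\subset N$ such that the following holds whenever $\nabla\ell(\theta^*;z^+)-\nabla\ell(\theta^*;z^-)\notin N_0$. For almost every $\theta_0\in\mathcal B$ and every $a\in[0,1)$, there are $c,C>0$ such that for all $\eta\le c$ and all admissible $k$:*

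*(a) If $s<\min(k,c/\eta)$, then*
$$\mathrm{Adv}(s,k)\ge c\sqrt\eta .$$
*If the target is instead used at $m$ consecutive steps before $\min(k,c/\eta)$, the advantage is at least $1-C/(m\sqrt\eta)$.*

*(b) If $k\ge C/\eta$ and $k-c/\eta_k\le s<k$, then $\mathrm{Adv}^{\rm inv}(s,k)\ge c\sqrt{\eta_k}-e^{-c/\eta}$.*

*(c) If (A3) also holds and $k\ge C/\eta$, then for every $s<k$,*
$$\mathrm{Adv}(s,k)\le C\Big(\sqrt\eta\,e^{-c\tau_s}+\eta_s+\sqrt{\eta_k}\,e^{-c(\tau_k-\tau_s)}\Big)+e^{-c/\eta},$$
$$\mathrm{Adv}^{\rm inv}(s,k)\le C\sqrt{\eta_k}\,e^{-c(\tau_k-\tau_s)}+e^{-c/\eta}.$$

The constants depend on the model, $\mathcal D$, $\theta_0$, $z^\pm$ and $a$, but not on $\eta,s,m,k$. The term $e^{-c/\eta}$ accounts for runs that stray from the gradient flow. Under (A3), the condition on the targets holds almost surely if $z^+$ is fixed and $z^-\sim\mathcal D$.

For $a\ge1/2$ and a long run, the theorem gives the following picture, up to $e^{-c/\eta}$.

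| Position of the target | Best attack on the weights | Best invariant attack |
|---|---|---|
| First $c/\eta$ steps | $\Theta(\sqrt\eta)$, uniformly in $k$ | $O(\sqrt{\eta_k}\,e^{-c\tau_k})$ |
| Step $k/2$ | $O(\eta_k)$ | $O(\sqrt{\eta_k}\,e^{-c\tau_k})$ |
| Last $c/\eta_k$ steps | $\Theta(\sqrt{\eta_k})$ | $\Theta(\sqrt{\eta_k})$ |

The right column agrees with the trend measured in [1] from losses and logits. In the middle column, the first examples become the most exposed as $\eta_k\to0$.

To see why, note that the net rotation behaves like an area swept out by the training path. Early on, the model still has a distance of order one to travel, so a displacement of size $\eta$ changes the area by order $\eta$. The other early samples mask this change with noise of size $\sqrt\eta$. Once the model has converged, its path sweeps out too little area to add more masking. Appendix A gives the proof.

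### 4.2 In High Dimension, Early Examples Can Be Extracted

In a fixed model, the advantage $\sqrt\eta$ is small. A $d\times d$ block, however, has about $d^2/2$ rotation angles, and an example affects all of them. We make this precise for
$$\ell(W;x)=\tfrac14\|WW^\top-xx^\top\|_F^2,\qquad W_{t+1}=\big(I+\eta_t(x_tx_t^\top-W_tW_t^\top)\big)W_t .$$

Fix $K\ge2$. Samples from $\mathcal D$ have independent coordinates with mean zero, variance one and absolute value at most $K$. The singular values of $W_0\in\mathbb R^{d\times d}$ lie in $[1/K,K]$. A fixed target $x\in[-K,K]^d$ replaces the sample at $m\ge0$ fixed positions among the first $s$ steps.

Write $W_t=P_tQ_t$, with $P_t=(W_tW_t^\top)^{1/2}$ and $Q_t$ orthogonal. The adversary computes
$$R=Q_kQ_0^\top,\qquad Z_k=\tfrac12\big(P_0(R-R^\top)+(R-R^\top)P_0\big),\qquad T_k(v)=\frac{\langle v,Z_kP_0v\rangle}{\eta d^2}.$$
To reconstruct the target, it takes the top two-dimensional left singular subspace $\hat V$ of $Z_k$. It returns a unit vector $\hat x\in\hat V$ that minimizes $\mathrm{dist}(P_0\hat x,\hat V)$. The positions of the target are not needed.

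Call $x$ *visible* if the Gram matrix of $x,P_0x,P_0^2x$ has least eigenvalue at least $d/K$. In that case
$$\nu(x):=d^{-2}\big(|x|^2|P_0x|^2-\langle x,P_0x\rangle^2\big)\ge K^{-2}.$$
Visibility is typical when the singular values of $W_0$ are spread out. Specifically, suppose that $(d^{-1}\operatorname{tr}P_0^{i+j})_{0\le i,j\le2}$ has least eigenvalue at least $2/K$. Then $x\sim\mathcal D$ is visible with probability at least $1-Ce^{-cd}$, by the Hanson–Wright inequality [18]. Singular values evenly spaced in $[1,2]$ qualify for a large constant $K$.

**Theorem 2.** *Let $a\in[1/2,1)$. There are $c,C>0$, depending only on $K$ and $a$, with the following property. Suppose that $d^{-2}\le\eta\le c/d$, $s\le c/\eta$, $m\le c/(\eta d)$, and $x$ is visible. In (a)–(c), the stated event holds simultaneously for all $k\ge s$.*

*(a) **Membership inference.** If $m\in\{0,1\}$, then with probability at least $1-Ce^{-c\eta d^2}$, we have $T_k(x)>\nu(x)/2$ exactly when $m=1$.*

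*(b) **Canary extraction.** If $m=1$, then with probability at least $1-Ce^{-c\eta d^2}$, the score $T_k$ ranks $x$ above all of $\lfloor e^{c\eta d^2}\rfloor$ independent decoys from $\mathcal D$.*

*(c) **Reconstruction.** Let $\delta\in(0,1)$, $s\le c\delta/\eta$ and $C/(\delta\sqrt{\eta d})\le m\le c\delta/(\eta d)$. With probability at least $1-Ce^{-d}$, the vector $\hat x$ is within $\delta$ of $x/|x|$, up to sign.*

*(d) **The function forgets.** With probability at least $1-Ce^{-d}$, the matrix $W_kW_k^\top$ converges to the optimum $I$. If $\mathcal D$ has a density, the total variation distance between the laws of $W_kW_k^\top$ with and without the target has limit superior at most $Ce^{-d}$ as $k\to\infty$.*

Conditioning on one ordinary training sample gives the case $m=1$. So when $\eta$ is a large constant times $d^{-2}$ and visibility is typical, each of the first $\Theta(d^2)$ samples is detected with 99% accuracy forever. Their number is proportional to the number of parameters.

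When $\eta$ is a small constant times $1/d$, a canary seen once keeps an exposure of $\Omega(d)$ bits. When $\eta$ is a small constant times $\delta^4/d$, reconstruction needs only $O(\delta^{-3})$ repetitions, whatever the dimension. Appendix B gives the proof.

## 5 Conclusion

In the settings above, continued training removes an early example from the learned function but leaves it in the orientation of the weights. Forgetting measured through predictions can therefore overstate the safety of releasing weights.

**Protecting the first examples.** Before release, apply a secret uniformly random element of $G$. Predictions do not change. Averaging any test over $G$ shows that the advantage becomes $\mathrm{Adv}^{\rm inv}$. Under the assumptions of Theorem 1(c), this removes the early peak and justifies focusing defenses on recent examples.

**Limitations.** We assume fresh samples, plain SGD and a known starting point. Adam does not respect these rotations [19] and is not covered. Assumption (A2) excludes other flat directions, and we have not verified it for a trained transformer. Assumption (A3) can require large minibatches. Only Theorem 2 tracks the dimension, and it treats one model with isotropic data.

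## Appendix A: Proof of Theorem 1

We write $X\lesssim Y$ for $X\le CY$, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. We view $G$ as a group of orthogonal matrices on parameter space, with Lie algebra $\mathfrak g$. All times are at most an admissible $k$.

### A.1 Coordinates Near the Minimum

The blocks of $\theta^*$ have full column rank, so its stabilizer is trivial. Hence $\theta=g(\theta^*+y)$, with $g\in G$ and small $y\in N$, defines analytic coordinates near the orbit. Invariant tests there are exactly the tests that depend only on $y$.

Call a vector *horizontal* at $\theta$ if it is orthogonal to $\mathfrak g\theta$. By (A1), all gradients are horizontal. Let $\mathcal A_y(u)\in\mathfrak g$ be the element for which $u+\mathcal A_y(u)(\theta^*+y)$ is horizontal at $\theta^*+y$. Expanding this condition gives
$$\mathcal A_y(u)=\omega(y,u)+O(|y|^2|u|),\qquad \langle\omega(y,u)\theta^*,A\theta^*\rangle=-\langle u,Ay\rangle\quad(A\in\mathfrak g).$$
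The bilinear map $\omega:N\times N\to\mathfrak g$ is antisymmetric.

There is a $u_0\in N$ for which $\omega(\cdot,u_0)$ is onto. Give $u_0$ the blocks $U_j^*D_j$ and zeros elsewhere, where $D_j$ is symmetric, has distinct eigenvalues, and commutes with $U_j^{*\top}U_j^*$. Then $u_0\in N$. If $\omega(\cdot,u_0)$ were not onto, some nonzero $A$ would satisfy $Au_0\in\mathfrak g\theta^*$. Blockwise, $D_jA_j$ would then be antisymmetric. So $A_j$ would commute with $D_j$, which forces $A_j=0$.

A small horizontal step from $\theta^*+y$ lands at a point $\gamma(\theta^*+y')$ with $\gamma\in G$. By the inverse function theorem, $y'$ determines the step. Thus $\gamma=\gamma(y,y')$ is analytic, and $\gamma(y,y+u)=I+\mathcal A_y(u)+O(|u|^2)$. In these coordinates SGD is
$$y_{t+1}=y_t-\eta_tf_{\eta_t}(y_t,z_t),\qquad g_{t+1}=g_t\,\gamma(y_t,y_{t+1}).\tag{1}$$
Here $f_\eta(y,z)=\Psi(\eta,y,u)$, where $u$ is the projection of $\nabla\ell(\theta^*+y;z)$ onto $N$. The map $\Psi$ is analytic, satisfies $\Psi(\eta,0,u)=u$, and is linear in $u$ when $\eta=0$. The mean $\bar f_\eta$ therefore satisfies $\bar f_\eta(0)=0$ and $D\bar f_\eta(y)=H+O(|y|+\eta)$.

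### A.2 Generic Starting Points

Gradient flow is $\dot y=-\bar f_0(y)$, $\dot g=g\mathcal A_y(\dot y)$. Write its limit from $\theta$ as $\Phi(\theta)\theta^*$ with $\Phi(\theta)\in G$, and put $\phi(y)=\Phi(\theta^*+y)$. Then $\Phi(g(\theta^*+y))=g\phi(y)$.

On a small complex ball, $y(\tau)$ decays exponentially and $g(\tau)$ converges uniformly, so $\phi$ is analytic. Composing with the finite-time flow shows that $\Phi$ is analytic on the open connected set $\mathcal B$.

We claim that almost every $\theta_0$ has two properties.

**(G1)** $J:=D\Phi(\theta_0)[\nabla\ell(\theta_0;z^+)-\nabla\ell(\theta_0;z^-)]\ne0$.

Let $(\lambda_i,e_i)$ be the eigenpairs of $H$ on $N$. Integrating the linearized flow gives
$$\phi(y)=I-\sum_{i,j}\frac{\lambda_j}{\lambda_i+\lambda_j}\,y_iy_j\,\omega(e_i,e_j)+O(|y|^3).$$
The horizontal derivative of $\Phi$ is $\mathcal A_y(u)\phi(y)+D\phi(y)u$. It equals $\Omega(y,u)+O(|y|^2|u|)$, where
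$$\Omega(y,u)=\sum_{i,j}\frac{2\lambda_i}{\lambda_i+\lambda_j}\,y_iu_j\,\omega(e_i,e_j).$$
Define $N_0=\{u:\Omega(\cdot,u)=0\}$. This subspace is proper because $\omega\ne0$. By the condition on $z^\pm$, the analytic function $\theta_0\mapsto J$ is not identically zero, so its zeros form a null set.

**(G2)** At every sufficiently large integer time, the flow from $\theta_0$ is such that $\mathcal F_y(\cdot,\dot y):N\to\mathfrak g$ is onto, where
$$\mathcal F_y(e,u)=\partial_e\mathcal A_y(u)-\partial_u\mathcal A_y(e)+[\mathcal A_y(e),\mathcal A_y(u)].$$

Since $\mathcal F_0=2\omega$, surjectivity holds at small nonzero multiples of $H^{-1}u_0$. By analyticity it fails only on a null set. The preimages of that set under the integer-time flows are also null.

Fix a $\theta_0$ that satisfies (G1) and (G2).

### A.3 Localizing the Run

Fix a small $r>0$. Let $\pi:N\to N$ be smooth, equal to the identity for $|y|\le r$, zero for $|y|\ge2r$, bounded by $2r$, and Lipschitz with an absolute constant. In (1), replace
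$$f_\eta(y,z)\ \text{ by }\ f_\eta(\pi y,z)+H(y-\pi y),\qquad \gamma(y,y')\ \text{ by }\ \gamma(\pi y,\pi y').$$
We keep the same names and extend $\phi$ using the modified flow. Nothing changes on the ball of radius $r$. Now $D\bar f_\eta=H+O(r+\eta)$ everywhere. So $y\mapsto y-\eta\bar f_\eta(y)$ is $(1-\lambda\eta)$-Lipschitz for some $\lambda>0$. The noise $f_\eta-\bar f_\eta$ is bounded and Lipschitz in $y$.

Choose $t_1=\lceil T/\eta\rceil$, with the constant $T$ so large that the flow has $|y(\tau_{t_1})|\le r/8$ and
$$\log(\eta_t/\eta_{t+1})\le\lambda\eta_t/4\qquad(t\ge t_1).\tag{2}$$
The *localized run* follows SGD until $t_1$ and the modified equations afterwards. It is reset to $\theta^*$ at time $t_1$ if it is then farther than $r/4$ from the orbit.

Azuma's and Gronwall's inequalities show that, over any $O(1/\eta)$ initial steps, the run stays within any fixed distance of the flow with probability $1-e^{-c/\eta}$. Its variance on this interval is $O(\eta)$. Using a target $m$ times adds a displacement $O(m\eta)$, which we keep small by the choice of $c$.

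After $t_1$, contraction keeps $y_t$ bounded, so $|y_{t+1}-y_t|\lesssim\eta_t$. Both $\mathbb E|y_t|^2$ and $\operatorname{Var}y_t$ obey $v_{t+1}\le(1-\lambda\eta_t)v_t+C\eta_t^2$ at ordinary steps. A single target step moves $y_t$ by $O(\eta_t)$. By (2),
$$\mathbb E|y_t|^2\lesssim e^{-\lambda\tau_t}+\eta_t,\qquad \operatorname{Var}y_t\lesssim\eta_t.\tag{3}$$

While $r/3\le|y_t|\le r$, an ordinary step increases $|y_t|^2$ by at most $-c\eta_t+\eta_t\zeta_t$, where the $\zeta_t$ are bounded martingale differences. Hoeffding's exponential supermartingale with parameter $c/\eta_t$ shows that a crossing of this annulus starting at time $t$ has probability at most $e^{-c/\eta_t}$. The sum of these probabilities over an admissible horizon is at most $e^{-c/\eta}$, after decreasing $c$.

Thus SGD and the localized run agree except with probability $e^{-c/\eta}$. From now on we use the localized run.

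### A.4 The Rotation Is Stable

Put $h_t=g_t\phi(y_t)$ for $t\ge t_1$. For $t<t_1$ put $h_t=\Phi(\theta_t)$, stopped if $\theta_t$ leaves a fixed compact neighborhood of the flow path in $\mathcal B$.

At an ordinary step after $t_1$, Taylor expansion gives $h_{t+1}=h_t\beta_t$ with
$$\beta_t=I+\eta_ta_1(y_t,z_t)+\eta_t^2a_2(y_t,z_t)+O(\eta_t^3).\tag{4}$$
The expansion also holds after differentiating in $y$. We have $\mathbb E_za_1(y,z)=0$, because $a_1$ is linear in $f_0$ and $g\phi(y)$ is constant along the flow. Also $a_1(0,z)=0$, because $\mathcal A_0=0$ and $D\phi(0)=0$. It follows that $B=\mathbb E_za_2(0,z)$ lies in $\mathfrak g$. Define
$$X_t=h_t\exp\Big(-B\sum_{i<t}\eta_i^2\Big).$$

**Lemma 1.** *Suppose that two runs use the same independent samples from $\mathcal D$ from time $t_0$ on. Let $\delta_t$ be their difference in $\theta$ before $t_1$, and in $y$ afterwards. Let $\Delta_t=h_t^+(h_t^-)^{-1}$. Put $\epsilon=\|\delta_{t_0}\|_2$, increased by $e^{-c/\eta}$ if $t_0<t_1$. Then for $t\ge t_0$:*

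*(i) $\|\delta_t\|_2\lesssim\epsilon\,e^{-\lambda(\tau_t-\tau_{t_0})/2}$;*

*(ii) $\|\Delta_t-\Delta_{t_0}\|_2\lesssim\epsilon\sqrt{\eta_{t_0}}$;*

*(iii) $\mathbb E\|X_t^\pm-X_{t_0}^\pm\|\lesssim\sqrt\eta$.*

*Before $t_1$, these statements refer to the stopped runs.*

*Proof.* First consider times after $t_1$. Contraction and the Lipschitz noise give $\mathbb E|\delta_{t+1}|^2\le(1-\lambda\eta_t)\mathbb E|\delta_t|^2$, which proves (i).

Next,
$$\Delta_{t+1}-\Delta_t=h_t^+(\beta_t^+-\beta_t^-)(\beta_t^-)^{-1}(h_t^-)^{-1}.$$
By (4), this has size $O(\eta_t|\delta_t|)$ and conditional mean $O(\eta_t^2|\delta_t|)$. Orthogonality of martingale increments bounds the sum in $L^2$ by
$$C\Big(\sum\eta_t^2\|\delta_t\|_2^2\Big)^{1/2}+C\sum\eta_t^2\|\delta_t\|_2\lesssim\epsilon\sqrt{\eta_{t_0}}.$$

The increment of $X_t$ has size $O(\eta_t(|y_t|+\eta_t))$ and conditional mean $O(\eta_t^2(|y_t|+\eta_t))$. By (3), its sum has expected norm at most
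$$C\Big(\eta+\sum\eta_t^3\Big)^{1/2}+C\eta+C\sum\eta_t^{5/2}.$$
This is $O(\sqrt\eta)$ on admissible horizons.

Before $t_1$ there are $O(1/\eta)$ steps, and $\delta_t$ grows by a bounded factor. Expansion (4) holds with $\theta_t$ in place of $y_t$, still with $\mathbb Ea_1=0$. The same calculations apply with $|y_t|$ replaced by $1$. Stopping and resetting contribute at most $e^{-c/\eta}$. ∎

### A.5 The Lower Bounds

**Lemma 2.** *Let $\delta>0$. If real random variables satisfy $\mathbb E|U^-|\le\sigma$ and $\mathbb E|U^+-U^--\delta|\le\delta/4$, then their laws are at total variation distance at least $\delta/(4\delta+16\sigma)$.*

*Proof.* Put $w=\delta+4\sigma$, and let $\psi(u)$ be $u/w$ clipped to $[-1,1]$. With probability at least $3/4$ we have $|U^-|\le4\sigma$. Since $\psi$ is nondecreasing and $1/w$-Lipschitz, $\mathbb E\psi(U^+)-\mathbb E\psi(U^-)\ge(3/4-1/4)\delta/w$. The distance is at least half of this. ∎

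*Proof of Theorem 1(a).* Let the targets occupy steps $s,\dots,s+m-1$, with $t_0=s+m\le c_0/\eta$. Use the same samples at all other steps. Up to $t_0$, both runs stay within $O(c_0)$ of $\theta_0$. Therefore
$$X_{t_0}^+-X_{t_0}^-=-m\eta\,(J+O(c_0)),\qquad \|\Delta_{t_0}-I\|\lesssim m\eta .$$
Since $X_t^+=\Delta_tX_t^-$,
$$X_k^+-X_k^-=(X_{t_0}^+-X_{t_0}^-)+(\Delta_{t_0}-I)(X_k^--X_{t_0}^-)+(\Delta_k-\Delta_{t_0})X_k^- .$$
By Lemma 1, the last two terms have expected norm $O(m\eta^{3/2})$. For small $c_0$ and $\eta$, property (G1) then gives
$$\mathbb E\|X_k^+-X_k^-+m\eta J\|_F\le m\eta\|J\|_F/4 .$$

Each $X^\pm_{t_0}$ has variance $O(\eta)$, so Lemma 1(iii) gives $\mathbb E\|X_k^\pm-\mathbb EX_k^\pm\|\lesssim\sqrt\eta$. Project $X_k^\pm-\mathbb EX_k^-$ onto $-J/\|J\|_F$. For $m=1$, Lemma 2 gives advantage $c\sqrt\eta$. For general $m$, threshold halfway between the two means. Markov's inequality gives advantage $1-C/(m\sqrt\eta)$. Both bounds absorb the localization error. ∎

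*Proof of Theorem 1(b).* Let $u=\nabla\ell(\theta^*;z^+)-\nabla\ell(\theta^*;z^-)$, which is nonzero. With shared samples, $\delta_{s+1}=-\eta_s(u+O(|y_s|))$. The remaining $c/\eta_k$ or fewer steps change $\delta_t$ by $O(c\eta_s)$. By (3), $\mathbb E|y_s|$ is as small as we wish when $C$ is large and $\eta$ is small. Apply Lemma 2 to the projection of $y_k^\pm-\mathbb Ey_k^-$ onto $-u/|u|$, with $\delta=\eta_s|u|$ and $\sigma=O(\sqrt{\eta_k})$. ∎

### A.6 Sampling Noise Hides Small Shifts

Assume (A3) for the rest of this appendix.

**Lemma 3.** *Consider a stretch of ordinary steps after $t_1$, conditioned on its starting point. Let $(\sigma_t)$ be a deterministic shift of the $y$-path, which may also move the starting point. The logarithmic derivative $\mathcal S$ of the path density in this direction satisfies*
$$\mathbb E\mathcal S^2\lesssim\mathcal C(\sigma):=\sum_t\big(|\sigma_t|^2+|\sigma_{t+1}-\sigma_t|^2/\eta_t^2\big).$$
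*The shifted path is within $C\sqrt{\mathcal C(\sigma)}$ in total variation of a path of the chain from the shifted starting point.*

*Proof.* For small $r$, the map $\Psi(\eta,y,\cdot)$ is a diffeomorphism close to the identity on a ball containing the noise. So $f_{\eta_t}(y,z)$ has a density $q_t(y,\cdot)$ with uniformly bounded second derivatives and support of bounded volume. Since $q_t\ge0$, Taylor's formula implies $|\nabla q_t|^2\le Cq_t$.

The transition density is proportional to $q_t(y,(y-y')/\eta_t)$. Its logarithmic derivative has conditional mean zero, and conditional second moment at most $C$ times the corresponding summand. Summing proves the first claim. Integrating $\mathbb E|\mathcal S|$ along the shift proves the second. ∎

A *ramp* is a shift that interpolates linearly between $0$ and a vector $\delta$ over $n\asymp1/\eta_t$ steps with comparable learning rates. By Lemma 3, two paths can be coupled to differ by a ramp, with failure probability $O(|\delta|/\sqrt{\eta_t})$. Since $\gamma(y,y)=I$, a ramp changes the product of the $\gamma$'s by at most
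$$C\sum_t\big(|\sigma_{t+1}-\sigma_t|+|\sigma_t||y_{t+1}-y_t|\big)\lesssim|\delta|.\tag{5}$$

A ramp can make the $y$-coordinates of two runs agree, but it leaves a rotation between them. The next lemma hides this rotation. A *window* is the set of steps with $\tau_t\in[j-1,j+1]$, for a fixed large integer $j$ as in (G2), lying after $t_1$.

**Lemma 4.** *Take a window with no target step, in a run with at most one target step. Let $\Gamma$ be the product of the $\gamma$'s over the window, and let $y$ be its final point. Let $\xi$ consist of the history before the window and any independent randomness. For every measurable $A=A(\xi,y)\in\mathfrak g$,*
$$\mathrm{TV}\big((\xi,y,\Gamma e^{A}),(\xi,y,\Gamma)\big)\le C\|A\|_2/\sqrt\eta+e^{-c/\eta}.$$
*The same holds for $e^A\Gamma$.*

*Proof.* Consider the solution of $\dot g=g\mathcal A_y(\dot y)$ along the flow on the window, started at $I$. Vary the path by $b(\tau)e$, where $e\in N$ and $b$ vanishes near the endpoints. Integration by parts gives the endpoint variation
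$$(\partial g)\,g^{-1}=\int b(\tau)\,g(\tau)\,\mathcal F_{y(\tau)}(e,\dot y(\tau))\,g(\tau)^{-1}\,d\tau .$$
By (G2), we can choose a narrow smooth bump $b$ around $j$ and vectors $v_1,\dots,v_{\dim G}$ whose variations form a basis of $\mathfrak g$.

Let $\partial_i$ differentiate in the direction $\sigma_t=b(\tau_t)v_i$ of the discrete path. These shifts fix both endpoints, and their scores satisfy $\|\mathcal S_i\|_2\lesssim\eta^{-1/2}$ by Lemma 3. The first two derivatives of each factor $\gamma$ are $O(\eta)$, as in (5). Hence those of $\Gamma$ are $O(1)$.

Let $\mathcal J$ be the matrix with columns $\Gamma^{-1}\partial_i\Gamma$. Suppose that $\eta\to0$ and the discrete path converges uniformly to the flow. The paths are uniformly Lipschitz in $\tau$, so their products converge to the continuous solution, also after any fixed shift. The bound on second derivatives makes the first derivatives converge as well. Therefore $|\det\mathcal J|\ge2c_1$ for some constant $c_1>0$, whenever $\eta$ is small and the path is within a small fixed distance of the flow. This has probability at least $1-e^{-c/\eta}$.

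Let $\chi\in[0,1]$ be a smooth function of $\det\mathcal J$ that equals $1$ when $|\det\mathcal J|\ge2c_1$ and $0$ when $|\det\mathcal J|\le c_1$. Condition on $\xi$. Take a smooth test $|F|\le1$, and set $F_u=F(y,\Gamma e^{uA})$ and $\alpha=\mathcal J^{-1}A$. The shifts do not move $y$ or $A$, so $\frac{d}{du}F_u=\sum_i\alpha_i\partial_iF_u$. Integrating by parts,
$$\Big|\frac d{du}\mathbb E[\chi F_u]\Big|=\Big|\sum_i\mathbb E\big[F_u\big(\partial_i(\chi\alpha_i)+\chi\alpha_i\mathcal S_i\big)\big]\Big|\lesssim\|A\|_2/\sqrt\eta .$$
Integrate over $u\in[0,1]$, take the supremum over $F$, average over $\xi$, and remove $\chi$. For left multiplication, use $\alpha=\mathcal J^{-1}(\Gamma^{-1}A\Gamma)$. ∎

### A.7 The Upper Bounds

*Proof of Theorem 1(c).* Fix a first window, ending at $t_2$, and a second window that starts after $t_2+\lceil1/\eta\rceil$. Put $n=\lceil1/\eta_k\rceil$. For $k\ge C/\eta$ with $C$ large, both windows end before $k/2$, and $2n\le k/2$. Every $g\in G$ can be written as $e^A$ with $\|A\|\lesssim\|g-I\|$.

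*Case 1: $s<t_2$.* Use shared samples until $t_2$. The two states then differ by $O(\eta)$, except with probability $e^{-c/\eta}$. A ramp over the next $\lceil1/\eta\rceil$ steps makes the $y$-coordinates agree, with failure probability $O(\sqrt\eta)$. By (5), the $g$-coordinates still differ by $O(\eta)$. Continue with shared samples. Lemma 4 for the second window, with left multiplication, hides this difference at cost $O(\sqrt\eta)$. Since $\tau_s=O(1)$, this is the claimed bound.

*Case 2: $t_2\le s<k-n$.* Use shared samples until $k-n$. By Lemma 1(i) and (2),
$$\epsilon':=\|\delta_{k-n}\|_2\lesssim\eta_k\,e^{-c(\tau_k-\tau_s)}.$$
Expansion (4) also holds at the target step, which therefore separates $h^+$ and $h^-$ by $O(\eta_s(|y_s|+\eta_s))$. By (3) and Lemma 1(ii),
$$\|h^+_{k-n}-h^-_{k-n}\|_2\lesssim\eta_s\big(e^{-c\tau_s}+\sqrt{\eta_s}\big).$$
A ramp over the last $n$ steps gives $y_k^+=y_k^-$, with failure probability $O(\epsilon'/\sqrt{\eta_k})$.

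Let $\Gamma^\pm$ be the products of the $\gamma$'s from $t_2$ to $k$. On success write $\Gamma^+=e^A\Gamma^-$, and on failure set $A=0$. By (5) and the smoothness of $\phi$,
$$\|A\|_2\lesssim\eta_s\big(e^{-c\tau_s}+\sqrt{\eta_s}\big)+\epsilon' .$$
The $y$-chain does not depend on $g$. So the whole coupling after $t_2$ is a function of $y_{t_2}$ and independent randomness. Lemma 4 for the first window, with right multiplication, yields
$$\mathrm{Adv}(s,k)\lesssim\frac{\eta_s(e^{-c\tau_s}+\sqrt{\eta_s})}{\sqrt\eta}+\frac{\epsilon'}{\sqrt{\eta_k}}+e^{-c/\eta}.$$
This implies the claim because $\eta_s\le\eta$.

*Case 3: $s\ge k-n$.* Here we use the noise before the target. Let $T_\pm$ be the two updates of $y$ at step $s$. Then $T_-^{-1}T_+=\mathrm{id}+\eta_sv$, where $v$ is bounded in $C^1$. Put $\bar y=\mathbb Ey_{s-1}$.

Shift the path on $[s-n,s]$ by a ramp from $0$ to $\eta_sv(\bar y)$. This costs $O(\sqrt{\eta_k})$ in total variation. Then replace the final point $y_s+\eta_sv(\bar y)$ by $y_s+\eta_sv(y_s)$.

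Given the earlier path, $(y_s-y_{s-1})/\eta_{s-1}$ has a Lipschitz density with bounded support. In this variable, the replacement is a diffeomorphism within $O(|y_{s-1}-\bar y|+\eta_s)$ of the identity, with derivative $I+O(\eta_s)$. By change of variables and (3), its expected cost is also $O(\sqrt{\eta_k})$.

We can therefore couple the runs so that $T_+(y_s^+)=T_-(y_s^-)$, with failure probability $O(\sqrt{\eta_k})$. On success, their $y$-coordinates agree from time $s+1$ on, and their $g$-coordinates differ by $O(\eta_k)$ by (5). As in Case 2, the first window hides this difference, at cost $O(\eta_k/\sqrt\eta)+e^{-c/\eta}$. The total is $O(\sqrt{\eta_k})+e^{-c/\eta}$, and $\tau_k-\tau_s=O(1)$.

*Invariant tests.* For these it suffices to couple $y_k^+$ and $y_k^-$. The coupling of $y$ in Case 2 works for every $s<k-n$, with failure probability $O(\sqrt{\eta_k}e^{-c(\tau_k-\tau_s)})$. Case 3 covers the remaining $s$. Adding the localization error completes the proof. ∎

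## Appendix B: Proof of Theorem 2

Here $\|\cdot\|$ is the operator norm, and constants depend only on $K$ and $a$ unless stated otherwise. We write $\psi_1$ and $\psi_2$ for the sub-exponential and sub-Gaussian norms [18]. For $x\sim\mathcal D$,
$$\|\langle v,x\rangle\|_{\psi_2}\lesssim|v|,\qquad \operatorname{Var}(x^\top Ax)\lesssim d\|A\|^2 .$$
We also use Bernstein's inequality for martingales. If the increments have conditional $\psi_1$ norms at most deterministic numbers $w_i$, then the martingale ever exceeds $\zeta$ in absolute value with probability at most
$$2\exp\Big(-c\min\Big\{\frac{\zeta^2}{\sum w_i^2},\frac{\zeta}{\max w_i}\Big\}\Big).$$

Set
$$\mu=\eta d,\qquad\rho=\sqrt\mu+m\mu,\qquad\Pi_t=\prod_{i<t}(1-2\eta_i),\qquad b_t=\sqrt{\eta_t\big(d+\log(1/\eta_t)\big)} .$$
Since $a\ge1/2$ and $\eta\ge d^{-2}$, we have $b_t\lesssim\sqrt\mu$ and
$$\sum_t\eta_t^2(\Pi_t+b_t)\lesssim\eta.\tag{6}$$

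### B.1 The Function Converges

**Lemma 5.** *Let $S_t=(W_tW_t^\top)^{-1}$. With probability at least $1-Ce^{-d}$, for all $t$,*
$$\|S_t-I-\Pi_t(S_0-I)\|\le C(b_t+m\mu\Pi_t).\tag{7}$$

*Proof.* Stop at the first violation of (7). Before it, the spectrum of $S_t$ lies in $[1/(2K^2),2K^2]$, provided that $c$ is small.

With $E=x_tx_t^\top-S_t^{-1}$, we have $S_{t+1}=(I+\eta_tE)^{-1}S_t(I+\eta_tE)^{-1}$. Substitute $(I+\eta_tE)^{-1}=I-\eta_tE+\eta_t^2E(I+\eta_tE)^{-1}E$. For a unit vector $v$, this gives
$$v^\top S_{t+1}v=v^\top S_tv-2\eta_tv^\top ES_tv+O\big(\eta_t^2(|Ev|^2+|ES_tv|^2)\big).$$
Also $|Ev|^2\lesssim d\langle x_t,v\rangle^2+1$, and similarly for $S_tv$. So at an ordinary step, $Y_t=v^\top(S_t-I)v$ satisfies
$$Y_{t+1}=(1-2\eta_t)Y_t+\eta_t\zeta_t+O(\eta_t^2d),$$
where $\zeta_t$ is a martingale difference with conditional $\psi_1$ norm $O(1)$. At a target step, the last two terms are replaced by $O(\eta_td)$.

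Unroll the recursion with weights $w_{i,t}=\eta_i\Pi_t/\Pi_{i+1}$. From $\eta_i-\eta_{i+1}\le\eta_i^2$, induction gives
$$w_{i,t}\le2\eta_t,\qquad\sum_iw_{i,t}\le\tfrac12,\qquad\sum_iw_{i,t}\eta_i\le\eta_t .$$
The target steps thus contribute $O(m\mu\Pi_t)$, and the bias contributes $O(\eta_td)=O(b_t)$. For large $C$, Bernstein's inequality bounds the martingale term by $Cb_t$, except with probability $2\cdot9^{-d}e^{-d}\eta_t^3$. Take a union bound over a $1/4$-net of the sphere and over $t$. ∎

From now on, all processes are stopped at the first violation of (7). Before that time,
$$\|P_t-I\|\lesssim\Pi_t+b_t,\qquad\text{and}\qquad\|P_t-P_0\|\lesssim s\eta+\rho\ \text{ for }t\le s.\tag{8}$$

### B.2 The Rotation Caused by One Step

Let $Q(Y)$ denote the orthogonal polar factor of $Y$. Then $Q_{t+1}=\Gamma_tQ_t$, where
$$\Gamma_t=Q\big((I+\eta_t(x_tx_t^\top-P_t^2))P_t\big).$$

**Lemma 6.** *Fix a positive definite $P$ with spectrum in $[1/(2K),2K]$, and put $\varepsilon=\|P-I\|$. Let $\Gamma$ be the rotation for sample $x$ and step size $h\le c/d$.*

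*(i) For every $x\in[-K,K]^d$, we have $\|\Gamma-I\|\lesssim hd$ and $\|\Gamma-I-h\mathcal K_P(x)\|\lesssim(hd)^2$. Here $\mathcal K=\mathcal K_P(x)$ is the antisymmetric solution of*
$$P\mathcal K+\mathcal KP=xx^\top P-Pxx^\top .$$

*(ii) For $x\sim\mathcal D$ and unit vectors $u,w$, we have $\|\langle u,(\Gamma-I)w\rangle\|_{\psi_1}\lesssim h\varepsilon$.*

*(iii) For $x\sim\mathcal D$, we have $\|\mathbb E\Gamma-\mathbb E\Gamma^\top\|\lesssim h^2\sqrt d\,\varepsilon$ and $\|\mathbb E\Gamma-I\|\lesssim h^2d\,\varepsilon$.*

*Proof.* Put $D=(I-hP^2)P$ and $Y_B=D+hx(Bx)^\top$ for $B\in\{P,I\}$. Then $Q(Y_P)=\Gamma$. Both $Y_I$ and $D$ are positive definite, so $Q(Y_I)=Q(D)=I$. Define
$$\mathbf G=\begin{pmatrix}-i\zeta I&D\\D&-i\zeta I\end{pmatrix}^{-1},\qquad \mathbf X_B=\begin{pmatrix}x&0\\0&Bx\end{pmatrix},\qquad c_B=\left(\begin{pmatrix}0&1\\1&0\end{pmatrix}+h\,\mathbf X_B^\top\mathbf G\mathbf X_B\right)^{-1}.$$
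For real $\zeta$, we have $\|\mathbf G\|\lesssim(1+|\zeta|)^{-1}$ and $\|c_B\|\le2$.

The factor $Q(Y)$ is the upper right block of the matrix sign of $\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. Use the formula $\operatorname{sign}\lambda=\pi^{-1}\,\mathrm{p.v.}\!\int(\lambda-i\zeta)^{-1}d\zeta$ and the Woodbury identity. They give
$$\langle u,(Q(Y_B)-I)w\rangle=-\frac h\pi\int_{\mathbb R}p_B^\top c_B\,q_B\,d\zeta,\qquad p_B=\mathbf X_B^\top\mathbf G\binom u0,\quad q_B=\mathbf X_B^\top\mathbf G\binom0w.\tag{9}$$

(i) By (9), $A=\Gamma-I$ has norm $O(hd)$. Orthogonality gives $A^\top=-A+O((hd)^2)$. Expanding $Y_P\Gamma^\top=\Gamma Y_P^\top$ then gives
$$PA+AP=h(xx^\top P-Pxx^\top)+O((hd)^2).$$
The inverse of $A\mapsto PA+AP$ is $M\mapsto\int_0^\infty e^{-tP}Me^{-tP}dt$. It is bounded in operator norm, and Lipschitz in $P$.

(ii) Subtract (9) for $B=I$, whose value is zero, from (9) for $B=P$. The vectors $p_B$ and $q_B$ are linear in $x$, with $\psi_2$ norms $O((1+|\zeta|)^{-1})$. The differences $p_P-p_I$ and $q_P-q_I$ gain a factor $\varepsilon$. Moreover,
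$$c_P-c_I=-c_PVc_I,\qquad V=h(\mathbf X_P^\top\mathbf G\mathbf X_P-\mathbf X_I^\top\mathbf G\mathbf X_I),\qquad\|V\|\lesssim hd\varepsilon .$$
So the difference of the integrands has $\psi_1$ norm $O(\varepsilon(1+|\zeta|)^{-2})$. Integrating proves (ii).

(iii) In the same difference, replace each $c_B$ by $\mathbb Ec_B$. All blocks of $\mathbf G$ are functions of $P$, and $\mathbb Exx^\top=I$. The resulting expectation is therefore a symmetric bilinear form in $u$ and $w$.

It remains to bound the error of this replacement. By the variance bound for quadratic forms, $c_B$ has standard deviation $O(h\sqrt d)$, and $V$ has standard deviation $O(h\sqrt d\,\varepsilon)$. The product formula above then shows that $c_P-c_I$ has standard deviation $O(h\sqrt d\,\varepsilon)$. By Cauchy–Schwarz, the replacement changes the expected difference of integrands by $O(h\sqrt d\,\varepsilon(1+|\zeta|)^{-2})$. This proves the first bound.

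For the second bound, use $2I-\Gamma-\Gamma^\top=(\Gamma-I)^\top(\Gamma-I)$. Summing (ii) over an orthonormal basis of vectors $u$ gives $\mathbb E|(\Gamma-I)w|^2\lesssim dh^2\varepsilon^2$. Combine this with the first bound and $\varepsilon\lesssim1$. ∎

### B.3 The Early Rotation Survives

**Lemma 7.** *With probability at least $1-Ce^{-d}$, for all $k\ge s$,*
$$Z_k=m\eta\,(xx^\top P_0-P_0xx^\top)+\mathcal N_k+\mathcal E_k,\qquad \|\mathcal N_k\|\lesssim\sqrt\mu,\qquad\|\mathcal E_k\|\lesssim(m+1)\mu(\rho+s\eta).$$
*Moreover, for fixed unit vectors $u,w$ and $0<\zeta\le1$,*
$$\Pr\Big[\sup_k|\langle u,\mathcal N_kw\rangle|>\zeta\Big]\le Ce^{-c\zeta^2/\eta}.\tag{10}$$

*Proof.* Put $R_t=Q_tQ_0^\top$, and let $\bar\Gamma_t$ be the conditional mean of $\Gamma_t$. Then
$$R_k-I=\sum_{\text{target}}(\Gamma_t-I)R_t+\sum_{\text{ordinary}}(\bar\Gamma_t-I)R_t+\mathcal M_k,\qquad\mathcal M_k=\sum_{\text{ordinary}}(\Gamma_t-\bar\Gamma_t)R_t .$$
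The vector $R_tw$ is a predictable unit vector. By Lemma 6(ii) and (8), the increments of $\langle u,\mathcal M_kw\rangle$ have conditional $\psi_1$ norms $O(\eta_t(\Pi_t+b_t))$. Bernstein's inequality and (6) give (10) for $\mathcal M_k$. A union bound over two $1/4$-nets gives $\sup_k\|\mathcal M_k\|\lesssim\sqrt\mu$, except with probability $Ce^{-d}$.

The first sum has norm $O(m\mu)$. By Lemma 6(iii) and (6), $\sum\|\bar\Gamma_t-I\|\lesssim\mu$. Hence $\sup_t\|R_t-I\|\lesssim\rho$.

Now replace $R_t$ by $I$ in the first two sums, at cost $O((m+1)\mu\rho)$. By Lemma 6(i), (8), and $\eta_t=\eta(1+O(s\eta))$ for $t\le s$, the first sum becomes
$$m\eta\,\mathcal K_{P_0}(x)+O\big(m\mu(\rho+s\eta)\big).$$
By Lemma 6(iii) and (6), the antisymmetric part of the second sum is $O(\eta\sqrt d)$. This is $O(\mu^{3/2})$ because $\eta\ge d^{-2}$.

Take antisymmetric parts and apply $A\mapsto P_0A+AP_0$. Let $\mathcal N_k$ be the image of $\mathcal M_k$. Each $\langle u,\mathcal N_kw\rangle$ is a sum of four bilinear forms in $\mathcal M_k$ with bounded vectors, so (10) follows. ∎

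### B.4 The Attacks

*Proof of Theorem 2(a) and (b).* Let $m\le1$ and fix $v\in[-K,K]^d$. Apply Lemma 7 with $\zeta$ a small constant times $\mu$. If the constant $c$ in the theorem is small enough, then with probability at least $1-Ce^{-c'\eta d^2}$,
$$\sup_{k\ge s}\left|T_k(v)-\frac m{d^2}\Big(\langle v,x\rangle\langle v,P_0^2x\rangle-\langle v,P_0x\rangle^2\Big)\right|\le\frac1{8K^2}.$$
For $v=x$, the main term is $m\nu(x)$, and $\nu(x)\ge K^{-2}$. This proves (a).

For an independent decoy $v$, each inner product has $\psi_2$ norm $O(\sqrt d)$. So the main term is at most $1/(8K^2)$, except with probability $Ce^{-c'd}$. A union bound over the decoys, with $c\le c'/2$, proves (b). ∎

*Proof of Theorem 2(c).* By Lemma 7, $Z_k/(m\mu)$ differs from $(xx^\top P_0-P_0xx^\top)/d$ in operator norm by at most
$$\epsilon:=C\Big(\frac1{m\sqrt\mu}+\rho+s\eta\Big).$$
The hypotheses make $\epsilon$ as small a multiple of $\delta$ as we need.

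The latter matrix has range $V=\operatorname{span}(x,P_0x)$, and both of its nonzero singular values equal $\sqrt{\nu(x)}\ge1/K$. By the standard perturbation bound for singular subspaces, the projections onto $\hat V$ and $V$ differ by $O(\epsilon)$. Since $x$ and $P_0x$ lie in $V$, the minimum that defines $\hat x$ is $O(\epsilon)$.

Thus $\hat x$ is within $O(\epsilon)$ of a unit vector $v=(\alpha x+\beta P_0x)/\sqrt d$ with $\mathrm{dist}(P_0v,V)\lesssim\epsilon$. Visibility gives $\mathrm{dist}(P_0v,V)\ge|\beta|/\sqrt K$. So $|\beta|\lesssim\epsilon$, and $\hat x$ is within $O(\epsilon)$ of $x/|x|$, up to sign. ∎

### B.5 The Function Forgets

*Proof of Theorem 2(d).* Convergence follows from Lemma 5. For the second claim, fix $d$ and $\eta$, and let constants depend on them. Couple the runs with and without the target by sharing samples after step $s$. Let $\mathcal G_t$ be the event that both runs satisfy (7) up to time $t$. By Lemma 5, its complement has probability at most $Ce^{-d}$, with $C$ still depending only on $K$ and $a$.

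On $\mathcal G_t$, the update is
$$S\mapsto S-\eta_t(x_tx_t^\top S+Sx_tx_t^\top-2I)+O(\eta_t^2),$$
and the remainder is $O(\eta_t^2)$ in $C^1$. The difference $\delta_t=S_t-S_t'$ therefore satisfies
$$\mathbb E\big[\|\delta_{t+1}\|_F^2\,;\mathcal G_{t+1}\big]\le\big(1-4\eta_t+O(\eta_t^2)\big)\,\mathbb E\big[\|\delta_t\|_F^2\,;\mathcal G_t\big].$$
Since $a<1$, it follows that $\mathbf 1_{\mathcal G_t}\delta_t/\eta_t\to0$ in probability.

Condition on the history up to $t$, within $\mathcal G_t$. As $t\to\infty$, the map from the next $d$ samples to $(S_{t+d}-S_t)/\eta_t$ converges in $C^1$, uniformly over such histories, to
$$(v_1,\dots,v_d)\mapsto-2\sum_{i=1}^d(v_iv_i^\top-I).$$
This map is a submersion onto the symmetric matrices wherever the $v_i$ are linearly independent, which holds almost everywhere. Near each such point, complete it to a diffeomorphism by adding coordinates, and change variables. Since the samples have a density, the conditional laws converge in total variation to a single absolutely continuous law. The same holds for the other run.

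After a common affine rescaling, the conditional laws of $S_{t+d}$ and $S'_{t+d}$ are thus asymptotically translates of that law by $\delta_t/\eta_t$. Translation is continuous in $L^1$, so their distance tends to zero in probability on $\mathcal G_t$. The complement of $\mathcal G_t$ contributes at most $Ce^{-d}$. ∎
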